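\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Optimal Separated Expansions for Wave Extrapolation\\ with Partial Fourier Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ying and Fomel reduce a step of one-way wave extrapolation to partial Fourier transforms, one for each term of a separated expansion of the phase shift. We find the smallest possible number of terms. Fix a nonconstant $C^1$ velocity, and let the step be $Z$ wavelengths long, with $Z$ bounded below. For uniform error $\eps\to0$ on the propagating modes, the number is $(1+o(1))(\gamma Z+\pi^{-2}\ln^2(1/\eps))$, where $\gamma\le\sqrt2-1$ is explicit. If the evanescent modes must be approximated too, it is at least of order $1/\eps$. We then let each term have its own region, and measure cost by the total boundary area of the regions. This reduces the dependence on $Z$ to $\sqrt Z$, but the cost is still at least of order $\sqrt Z+\ln^2(1/\eps)$. The lower bounds apply to these expansions, not to arbitrary algorithms.
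\end{abstract}

\section{Introduction}

This paper determines the limits of the following approximation problem. Let $v$ be a positive, nonconstant $C^1$ velocity on $[0,1]^d$. At frequency $\omega$, the propagating part of a wave field is continued to depth $z$ by
\[
u_z(x)=\int_{|k|<\omega/v(x)}e^{2\pi\ii x\cdot k}H(x,k)\widehat{u_0}(k)\,dk,
\qquad H(x,k)=e^{2\pi\ii z\sqrt{\omega^2/v^2(x)-|k|^2}}.
\]
Let $D=\{(x,k):|k|<\omega/v(x)\}$ be the summation domain. Without $H$, the discretized integral is a partial Fourier transform. Ying and Fomel \cite{yf} evaluate it on $N^d$ points in $O(N^d\log^2N)$ operations for $d=1,2$, by cutting $D$ into simple components. Bowman and Ghoggali \cite{bg} later lowered the constant for $d=1$. The factor $H$ is brought in through an expansion
\begin{equation}\label{eq:sep}
\Big|H(x,k)-\sum_{j=1}^nf_j(x)\psi_j(k)\Big|\le\eps\qquad\text{on }D,
\end{equation}
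at the price of $n$ partial Fourier transforms. Ying and Fomel leave a better treatment of $H$ as an open problem, and suggest approximating it separately on each component. We analyze both strategies.

Let $v_{\min}$ and $v_{\max}$ be the extreme values of $v$, and put
\[
c=\frac{v_{\min}}{v(x)},\quad r=\frac{|k|v_{\min}}{\omega},\quad
Z=\frac{\omega z}{v_{\min}},\quad a=\frac{v_{\min}}{v_{\max}},\quad L=\ln\frac1\eps.
\]
Then $c$ ranges over $[a,1]$, the domain $D$ is given by $r<c$, and
\[
H=e^{2\pi\ii Z\phi(c,r)}=h\big(Z^2(c^2-r^2)\big),\qquad
\phi=\sqrt{c^2-r^2},\quad h(w)=e^{2\pi\ii\sqrt w}.
\]
Fix $Z_0>0$. Let $n(Z,\eps)$ be the least $n$ for which \eqref{eq:sep} holds with measurable complex functions $f_j,\psi_j$.

\begin{theorem}\label{thm:global}
As $\eps\to0$, uniformly in $Z\ge Z_0$,
\[
n(Z,\eps)=(1+o(1))\Big(\gamma Z+\frac{L^2}{\pi^2}\Big),\qquad
\gamma=\max_{a\le t\le1}\big(t+\sqrt{1-t^2}-1\big).
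\]
If \eqref{eq:sep} is also required outside $D$, for the decaying branch of $H$, then $n=\Omega(1/\eps)$.
\end{theorem}

Thus the cutoff gives an exponential saving in the dependence on $\eps$. The constant $\gamma$ equals $\sqrt2-1$ whenever the velocity contrast is at least $\sqrt2$.

For the second strategy, define a \emph{piecewise expansion} to be a finite sum
\begin{equation}\label{eq:pw}
\sum_j\mathbf 1_{E_j}(x,r)f_j(x)\psi_j(k)
\end{equation}
that is within $\eps$ of $H$ on $D$. Each $E_j\subset[0,1]^{d+1}$ is a finite union of axis-parallel boxes. The regions may overlap or repeat, and the terms may cancel. The \emph{cost} is the sum of the boundary areas of the $E_j$.

This cost reflects the algorithms of \cite{yf}. They split a region into cubes and spend at least $s^d$ operations on a cube that is $s$ grid points wide. Their running time on \eqref{eq:pw} is therefore at least of order $N^d$ times the cost. Also, a sum of $n$ discrete partial Fourier transforms with different, uniformly Lipschitz cutoffs has cost $O(n)$. Let $P(Z,\eps)$ be the infimum of the cost.

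\begin{theorem}\label{thm:piece}
There are $C,\eps_0>0$, depending only on $v$ and $Z_0$, such that for $Z\ge Z_0$ and $\eps\le\eps_0$,
\[
C^{-1}\big(L^2+\sqrt Z\big)\le P(Z,\eps)\le C\big(L^2+\sqrt{ZL}\big).
\]
\end{theorem}

The two bounds have the same order when $Z\le L^3$, and also when $\eps$ is fixed. For a step of a few wavelengths, no choice of components lowers this cost by more than a constant factor compared with one global expansion.

Separated expansions of $H$ have a long history in seismic imaging. They are obtained by interpolating between reference velocities \cite{gs}, by perturbation series \cite{hrw}, or by computing optimal factors numerically \cite{cl}. We know of no earlier determination of their minimal length on $D$, and of no lower bound for \eqref{eq:pw}.

The closest mathematical results concern one variable. Root-exponential rates for rational approximation of a branch point go back to Newman \cite{newman}, with sharp constants due to Stahl \cite{stahl}. Exponential sums for power functions are constructed by quadrature in \cite{bm}. We use the linearly tapered node density explained in \cite{tnw}. For Theorem~\ref{thm:global}, the task is to show that the branch point and the oscillation contribute additively, with sharp constants, for arbitrary factors. The main idea behind Theorem~\ref{thm:piece} is to test the expansion on a random product of Cantor sets. On such a set the regions have small expected rank, while $H$ keeps numerical rank of order $L^2$.

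Section~\ref{sec:global} proves Theorem~\ref{thm:global}, Section~\ref{sec:piece} proves Theorem~\ref{thm:piece}, and Section~\ref{sec:conc} discusses their scope. We always take $\eps$ small. The letter $C$ denotes varying constants that depend only on $v$ and $Z_0$, and $C_\eta$ may also depend on $\eta$.

\section{Expansions on the Whole Summation Domain}\label{sec:global}

Both bounds start by splitting off the branch point of $h$. For $\Re w\ge0$, let
\begin{equation}\label{eq:S}
S(w)=-\ii\sqrt\pi\int_1^\infty e^{-\lambda w+\pi^2/\lambda}\lambda^{-3/2}\,d\lambda,
\qquad R(w)=h(w)-S(w).
\end{equation}
The function $S$ is bounded there, and analytic for $\Re w>0$. Expand $e^{\pi^2/\lambda}$ and use the series of the generalized exponential integral,
\[
\int_1^\infty e^{-\lambda w}\lambda^{-j-3/2}\,d\lambda
=\Gamma(-j-\tfrac12)w^{j+1/2}-\sum_{m\ge0}\frac{(-w)^m}{m!\,(m-j-\frac12)}.
\]
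Since $\Gamma(-j-\frac12)=-2\sqrt\pi(-4)^jj!/(2j+1)!$, we find that $S(w)$ is $\ii\sin(2\pi\sqrt w)$ plus an entire function. Hence \emph{$R$ is entire}. It is also bounded within any fixed distance of $[0,\infty)$, because $h$ and $S$ are bounded on the part of that set where $\Re w\ge0$.

\subsection{Description of the expansion}

The expansion is built in three steps.
\begin{enumerate}
\item Replace $S$ by a sum of exponentials $e^{-\lambda w}$. Each one separates when $w=Z^2(c^2-r^2)$.
\item Approximate $R$ on every rectangle $c\ge t\ge r$ by sampling in $c$.
\item Merge these approximations into one that is valid for all $r<c$.
\end{enumerate}
We use the following form of sampling with a Gaussian window (compare \cite{ss}).

\begin{lemma}\label{lem:sample}
Let $I$ be an interval, $\rho>0$, $W\ge0$ and $0<\delta<1/2$. There are at most $(|I|+2\rho)(W+C\rho^{-1}\ln(1/\delta))$ real points $\xi_j$, and functions $\ell_j$ on $I$, with the following property. If $F$ is analytic and $|F(\zeta)|\le e^{\pi W|\Im\zeta|}$ on the rectangle $\operatorname{dist}(\Re\zeta,I)\le\rho$, $|\Im\zeta|\le\rho$, then $|F-\sum_jF(\xi_j)\ell_j|\le\delta$ on $I$.
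\end{lemma}

\begin{proof}
Take $A=C\ln(1/\delta)\ge4$ and $\nu=W+A/\rho$. Let the $\xi_j$ be the points of $\nu^{-1}\mathbb Z$ within $\rho$ of $I$. For any other $\xi\in I$, integrate
\[
\frac{F(\zeta)\sin(\pi\nu\xi)\,e^{-A(\zeta-\xi)^2/\rho^2}}{(\zeta-\xi)\sin(\pi\nu\zeta)}
\]
around a rectangle containing $\xi$. Its horizontal sides are $\Im\zeta=\pm\rho$. Its vertical sides pass through $\nu^{-1}(\mathbb Z+\frac12)$, at distances between $\rho/2$ and $\rho$ from $\xi$. With $\zeta-\xi=\rho(u+\ii y)$, the integrand on the contour is at most
\[
C\rho^{-1}e^{A(y^2-u^2-\pi|y|)}\le C\rho^{-1}e^{-A/4}.
\]
The residues are $F(\xi)$ and multiples of the $F(\xi_j)$, with coefficients independent of $F$.
\end{proof}

The nodes for the first step, and later for the lower bound, are the points where
\begin{equation}\label{eq:theta}
\theta(u)=\frac{\Lambda u-u^2/4}{\pi^2},\qquad 0\le u\le2\Lambda,
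\end{equation}
is a positive integer. There are $\lfloor\Lambda^2/\pi^2\rfloor$ of them. We denote them by $u_j$.

\begin{lemma}\label{lem:exp}
On $[0,\infty)$, the function $S$ is within $\eps/2$ of a linear combination of $L^2/\pi^2+O(L^{3/2})$ exponentials $e^{-\lambda w}$ with $\lambda>0$.
\end{lemma}

\begin{proof}
Write $S(w)=\int_0^\infty g(u)\,du$, where
\[
g(u)=-\ii\sqrt\pi\exp(-we^u+\pi^2e^{-u}-u/2).
\]
For $w\ge0$, $\Re u\ge0$ and $|\Im u|\le\pi/2$, we have $|g|\le Ce^{-\Re u/2}$. Set
\[
\Lambda=L+2\ln L,\qquad \chi(u)=\pi^{-1/2}\int_{-\infty}^{u-1-\sqrt\Lambda}e^{-y^2}dy.
\]
The entire function $\chi$ is bounded in the strip $|\Im u|\le\pi/2$, and it is $O(e^{-\Lambda})$ in the part where $\Re u\le1$.

The integral of $(1-\chi)g$ can be stopped at $2\sqrt\Lambda+1$, with error $O(e^{-\Lambda})$. Apply Lemma~\ref{lem:sample} to $u\mapsto\exp(-we^u)$, with $\rho=1$ and $W=0$. This replaces the integral by $O(L^{3/2})$ exponentials, with error at most $\eps/4$.

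For $\chi g$, choose $u_-\in[0,1]$ and $u_+\in[2\Lambda-7,2\Lambda-2]$ with $\theta(u_\pm)\in\mathbb Z+\frac12$. The integral outside $[u_-,u_+]$ is $O(e^{-\Lambda})$. Since
\[
\theta(u+\ii y)=\theta(u)+\frac{y^2}{4\pi^2}+\ii y\theta'(u),
\]
the residue theorem on $[u_-,u_+]+\ii[-\pi/2,\pi/2]$ gives
\[
\sum_{u_-<u_j<u_+}\frac{\chi(u_j)g(u_j)}{\theta'(u_j)}=\frac1{2\ii}\oint\chi g\cot(\pi\theta)\,du.
\]
Replacing the cotangent by $-\ii$ above the axis and by $\ii$ below turns the right side into $\int_{u_-}^{u_+}\chi g$. On the vertical sides, the cotangent is bounded and $\chi g=O(e^{-\Lambda})$. On the horizontal sides, the replacement changes the cotangent by $O(e^{-\Lambda+\Re u/2})$. The total error is $O(\Lambda e^{-\Lambda})=o(\eps)$. Finally, each $g(u_j)$ is a multiple of a single exponential in $w$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $t\in[a,1]$, $0<\eta<1/10$ and $0<\delta<1/2$. On $t\le c\le1$, $0\le r\le t$, the function $R(Z^2(c^2-r^2))$ is within $C\delta$ of a sum of at most
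\[
(\gamma+C\eta)Z+C_\eta\ln(1/\delta)\ln(2+Z)
\]
separated terms.
\end{lemma}

\begin{proof}
We partition the range of $c$ and add up the terms used on the parts. Let $\sigma_0=\min(1,Z^{-2})$. On $[t,t+\sigma_0]$, use Lemma~\ref{lem:sample} with $\rho=\sigma_0$ and $W=0$. The argument of $R$ stays within a bounded distance of $[0,\infty)$, so $C\ln(1/\delta)$ terms suffice.

Cover the rest by $C_\eta\ln(2+Z)$ consecutive intervals $I=[t+\sigma,t+(1+\eta)\sigma]$, and take $\rho=\eta|I|$. On the complex rectangle around $I$ we have $\Re(\zeta^2-r^2)\ge a\sigma$. So $S$ is bounded there and needs $C_\eta\ln(1/\delta)$ terms.

It remains to treat $h$. On the same rectangle, $\phi_{cc}=O(\sigma^{-3/2})$. If $c_I$ is the right endpoint of $I$, then
\[
\phi_c(\zeta,r)=\phi_c(c_I,r)+O(\eta\sigma^{-1/2}),\qquad
1\le\phi_c(c_I,r)\le\beta(c_I),
\]
where $\beta(c)=c/\sqrt{c^2-t^2}$. After division by $e^{\pi\ii Z(1+\beta(c_I))\zeta}$, the function $e^{2\pi\ii Z\phi(\zeta,r)}$ therefore satisfies Lemma~\ref{lem:sample} with
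\[
W_I=Z\big(\beta(c_I)-1+C\eta\sigma^{-1/2}\big).
\]
It needs $(1+2\eta)|I|W_I+C_\eta\ln(1/\delta)$ terms. The function $\beta$ decreases, and $\int_t^1(\beta-1)\,dc=t+\sqrt{1-t^2}-1\le\gamma$. The part of the last interval beyond $1$ adds $O(\eta)$ to this integral. Also $\sum_I|I|\sigma^{-1/2}\le C$. Hence $\sum_I|I|W_I\le(\gamma+C\eta)Z$.
\end{proof}

The third step is an elementary form of model reduction for time-varying systems \cite{dv}.

\begin{lemma}\label{lem:merge}
Let $T$ be an $M\times M$ matrix and $\delta>0$. Suppose that the $(m+1)$st singular value of every block $T_t=(T_{ij})_{i\ge t,\,j<t}$ is at most $\delta$. Then some matrix of rank at most $m$ agrees with $T$ to within $(M+1)\delta$ at all positions $j<i$.
\end{lemma}

\begin{proof}
Let $G_1$ be empty, and let $J$ delete the first row of a matrix. Form $G'_{t+1}$ by appending the column $(T_{it})_{i>t}$ to $JG_t$. Let $G_{t+1}=U_{t+1}U_{t+1}^*G'_{t+1}$ be its singular value decomposition truncated to rank $m$. Here $U_{t+1}$ has $m$ columns, padded with zeros if needed.

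Truncation can also be written as right multiplication by an orthogonal projection. By induction, $G'_t$ and $G_t$ are both $T_t$ times a contraction. Each truncation thus has error at most $\delta$, and $\|G_t-T_t\|\le t\delta$.

The entry of $G_i$ in its first row and $j$th column has the form
\[
y_iA_{i-1}\cdots A_{j+1}b_j,\qquad A_t=U_{t+1}^*JU_t,
\]
with a row vector $y_i$ and a column vector $b_j$. Perturb the $m\times m$ matrices $A_t$ to make them invertible, changing these entries by at most $\delta$. With $\Pi_i=A_{i-1}\cdots A_2$, the entries become $(y_i\Pi_i)(\Pi_{j+1}^{-1}b_j)$.
\end{proof}

We can now count the terms. Round $c$ up and $r$ down to multiples of $1/M$, where $M=\lceil C(1+Z^2)/\eps\rceil$. This preserves $r<c$. Since $R'$ is bounded on $[0,\infty)$, it changes the value of $R$ by at most $\eps/4$. Set the rows with $c<a$ equal to zero. Lemma~\ref{lem:block}, with $\delta=\eps/(CM^2)$, and Lemma~\ref{lem:merge} then approximate $R$ on $D$ to within $\eps/2$. Adding Lemma~\ref{lem:exp} gives
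\[
n(Z,\eps)\le(\gamma+C\eta)Z+\frac{L^2}{\pi^2}+CL^{3/2}+C_\eta\big(L+\ln(2+Z)\big)\ln(2+Z).
\]
The last two terms are $o(Z+L^2)$ as $\eps\to0$, uniformly in $Z$. As $\eta$ is arbitrary, this is the upper bound in Theorem~\ref{thm:global}.

\subsection{Lower bounds}

We bound the rank near the branch point and in the interior separately, and then show that the two ranks add. The first bound uses the classical biorthogonal system given by Blaschke products.

\begin{lemma}\label{lem:corner}
Let $M$ exceed a suitable absolute constant. Let $s_1,\dots,s_M\in(0,1]$ be distinct, and suppose that
\[
\Delta:=\max_j\ s_j^{-1/2}\prod_{i\ne j}\Big(\frac{s_i+s_j}{s_i-s_j}\Big)^2\le\frac1{\eps M^5}.
\]
Then every matrix within Frobenius distance $10M\eps$ of $(h(s_i+s_j))$ has rank at least $M-CL$.
\end{lemma}

\begin{proof}
Let $G=(\ii S(s_i+s_j))$. For $\alpha\in\mathbb C^M$, put $p(\lambda)=\sum_i\alpha_ie^{-\lambda s_i}$. By \eqref{eq:S},
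\[
\alpha^*G\alpha\ge\int_1^\infty|p(\lambda)|^2\lambda^{-3/2}\,d\lambda.
\]
The function
\[
Q_j(s)=e^{-s}\frac{s\,s_j}{(s+s_j)^2}\prod_{i\ne j}\frac{s-s_i}{s+s_i}
\]
is the Laplace transform of a function $q_j$ supported in $[1,\infty)$. Thus $\int pq_j=\alpha_jQ_j(s_j)$. On the imaginary axis,
\[
|Q_j(\ii y)|=\frac{|y|s_j}{y^2+s_j^2},\qquad
|Q_j'(\ii y)|\le\Big(1+\frac{M+2}{|y|}\Big)|Q_j(\ii y)|.
\]
Plancherel's theorem gives $\int|q_j|^2\le Cs_j$ and $\int\lambda^2|q_j|^2\le CM^2/s_j$. By H\"older's inequality, $\int\lambda^{3/2}|q_j|^2\le CM^{3/2}s_j^{-1/2}$. Cauchy--Schwarz now yields
\[
|\alpha_j|^2\le CM^{3/2}\Delta\,\alpha^*G\alpha.
\]
Summing over $j$ shows that the least eigenvalue of $G$ is at least $M^{5/2}\eps/C$, which exceeds $11M\eps$.

On $[0,2]$, the entire function $R$ is within $\eps$ of a polynomial of degree $O(L)$. So $(R(s_i+s_j))$ is within Frobenius distance $M\eps$ of a matrix of rank at most $CL$. An approximant of rank below $M-CL$ would put $G$ within $11M\eps$ of a singular matrix, which is impossible.
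\end{proof}

In the interior we use H\"ormander's estimate \cite{hor}: if the real phase $\Phi$ and the amplitude $b$ are smooth near a closed rectangle, and the mixed derivative of $\Phi$ does not vanish there, then the operator with kernel $be^{2\pi\ii Z\Phi}$ on that rectangle has $L^2$ norm $O(Z^{-1/2})$. The next proof compares two traces, as in Landau's density arguments \cite{landau}.

\begin{lemma}\label{lem:interior}
Let $I\times J$ be a closed rectangle in $0<r<c$, let $\mu=\iint_{I\times J}\phi_{cr}$, and let $\eta>0$. For large $Z$ and small $\eps$, with thresholds depending only on $I,J,\eta$, every kernel within $4\eps$ of $H$ in $L^2(I\times J)$ has rank at least $(\mu-\eta)Z$.
\end{lemma}

\begin{proof}
Note that $\phi_{cr}=cr/\phi^3>0$. Let $T$ and $B$ have kernels $H$ and $\phi_{cr}H$. Then $\operatorname{tr}TB^*=\mu$ and $\|B\|=O(Z^{-1/2})$. The kernel of $TB^*$ at $(c+u/Z,c)$ is
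\[
\int_Je^{2\pi\ii Z(\phi(c+u/Z,r)-\phi(c,r))}\phi_{cr}(c,r)\,dr.
\]
Integration by parts shows that it is $O((1+|u|)^{-1})$. As $Z\to\infty$, it tends to $\int_{\phi_c(c,J)}e^{2\pi\ii u\xi}\,d\xi$. Dominated convergence and Plancherel's theorem give $Z\|TB^*\|_{\rm HS}^2\to\mu$. If the approximating operator $T'$ has rank $m$, then
\[
\mu-O(\eps)\le|\operatorname{tr}T'B^*|\le\sqrt m\,\|T'B^*\|_{\rm HS}
\le\sqrt{m/Z}\,\big(\sqrt\mu+o(1)+O(\eps)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:global}]
Let $t=\max(a,1/\sqrt2)$, where the maximum defining $\gamma$ is attained. Fix a small $\eta$, and put $I=[t+\eta,1]$ and $J=[\eta,t-\eta]$. Then $\mu\to\gamma$ as $\eta\to0$.

Take $\Lambda=L-11\ln L$ in \eqref{eq:theta}. Let $s_j=\sigma e^{-u_j}$ for $1\le j\le M=\lfloor\Lambda^2/\pi^2\rfloor$, where $\sigma=\frac14\min(1,Z_0^2a\eta)$. The function $K(u)=\ln\coth(|u|/2)$ decreases in $|u|$, decays exponentially, and has integral $\pi^2/2$. Bound each $K(u_i-u_j)$ by its $d\theta$-integral over the gap next to $u_i$ on the side of $u_j$. This gives
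\[
\sum_{i\ne j}K(u_i-u_j)\le\int_0^{2\Lambda}K(u-u_j)\theta'(u)\,du\le\frac{\pi^2}2\theta'(u_j)+C.
\]
Since $u_j/2+\pi^2\theta'(u_j)=\Lambda$, we get $\Delta\le C_\eta e^\Lambda$. So Lemma~\ref{lem:corner} applies for small $\eps$.

Choose one $x$ for each value of $c$ (measurably), and take $k$ on a ray. Restrict \eqref{eq:sep} to the rows $I\cup\{c_j\}$ and the columns $J\cup\{r_j\}$, where
\[
c_j^2=t^2+s_j/Z^2,\qquad r_j^2=t^2-s_j/Z^2.
\]
All these pairs lie in $D$. Use Lebesgue measure on $I$ and $J$, and give each added point mass $1/M$. The expansion then has Hilbert--Schmidt error at most $2\eps$.

In the two off-diagonal blocks the kernel is $h(s_j+w)$ with $w\ge4\sigma$. The function $s\mapsto h(s+w)$ is analytic and uniformly bounded for $|s|\le2\sigma$. Its Taylor series approximates each block to within $\eps$, with rank $O(L)$. The block diagonal part is therefore within $4\eps$ of an operator of rank at most $n+CL$.

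A best approximation of given rank to a block diagonal operator can be chosen block diagonal, by truncating its singular value decomposition. Lemmas~\ref{lem:corner} and~\ref{lem:interior} bound the ranks of the two blocks, so
\[
n+CL\ge(M-CL)+(\mu-\eta)Z-C_\eta.
\]
The term $C_\eta$ covers the values of $Z$ below the threshold of Lemma~\ref{lem:interior}. Letting $\eps\to0$ and then $\eta\to0$ proves the asymptotic formula.

Now suppose that the expansion is also accurate for $w<0$, where $h(w)=e^{-2\pi\sqrt{|w|}}$, and for $w=0$. Let $A$ be a large constant and $b=\min(1,Z_0^2(1-a^2))/(2An+1)$. Take rows with $Z^2(c^2-a^2)\in\{Aib-b,Aib,Aib+b\}$ and columns with $Z^2(r^2-a^2)=Ajb$, for $1\le i,j\le2n$. Second differences of the rows give the matrix
\[
h(w+b)-2h(w)+h(w-b),\qquad w=A(i-j)b.
\]
Its diagonal entries are $2\pi(\ii-1)\sqrt b+O(b)$. The others are $O(\sqrt b\,(A|i-j|)^{-3/2})$. For large $A$, all $2n$ singular values are thus at least $\sqrt b$. The expansion approximates this matrix with rank at most $n$ and entrywise error $4\eps$. Hence $nb\le(8n\eps)^2$, and $n\ge1/(C\eps)$.
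\end{proof}

\section{Expansions on Components}\label{sec:piece}

Keeping the components of \cite{yf} unchanged does not improve the order in $Z$. The largest of them have size comparable to $1$, so by Lemma~\ref{lem:interior} they need on the order of $Z$ terms. The components have to shrink as $Z$ grows.

\subsection{Description of the expansion}

We use the familiar fact that an oscillatory kernel has low rank on boxes where the mixed variation of its phase is small (see, for example, \cite{cdy}). Write $\delta=c(x)-r$ and $\delta_*=(\eps/(9Z))^2$, and fix a large constant $C_0$.
\begin{enumerate}
\item Subdivide $[0,1]^{d+1}$ dyadically. Discard a cube if $\delta<\delta_*$ on all of it. Otherwise, accept it if the value $\delta_0$ at its center $(x_0,r_0)$ is positive and its side $\sigma$ satisfies
\[
\sigma\le\min\Big(\delta_0/C_0,\ \big(L\delta_0^{3/2}/Z\big)^{1/2}\Big).
\]
Subdivide the remaining cubes further.
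\item Use the constant $1$ as a term on the whole unit cube. Add an expansion of $H-1$ on each accepted cube.
\end{enumerate}
The process terminates because $\delta$ is Lipschitz. On the part of $D$ in discarded cubes, $|H-1|\le2\pi Z\sqrt{2\delta_*}\le\eps$.

On an accepted cube, let $c_0=c(x_0)$. Up to unimodular factors depending on $c$ alone and on $r$ alone, $H$ equals
\[
\exp\big(2\pi\ii Z[\phi(c,r)-\phi(c_0,r)-\phi(c,r_0)+\phi(c_0,r_0)]\big).
\]
This is analytic in $r$ for $|r-r_0|\le2\sigma$, and there the exponent has modulus at most $CZ\sigma^2\delta_0^{-3/2}\le CL$. So $O(L)$ terms of the Taylor series in $r$ give accuracy $\eps$.

For large $C_0$, the value of $\delta$ varies by at most a factor of $2$ on the parent of an accepted cube. The parent was not accepted, so $\sigma$ is comparable to the bound in step 1. The accepted cubes with $\delta_0\in(2^{-j-1},2^{-j}]$ have total volume $O(2^{-j})$. Their terms therefore cost
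\[
O(L2^{-j}/\sigma)=O\big(L+2^{-j/4}\sqrt{ZL}\big).
\]
There are $O(L+\ln(2+Z))$ values of $j$, and $L\ln(2+Z)\le C(L^2+\sqrt{ZL})$. Summing proves the upper bound in Theorem~\ref{thm:piece}.

\subsection{Lower bounds}

We first reduce to the plane. Since $c$ is nonconstant and $C^1$, one of its partial derivatives, say $\partial_1c$, is bounded away from zero on some cube. By Fubini's theorem, there is a segment crossing this cube in the $x_1$ direction over which the sections of the $E_j$ have total perimeter at most $C$ times the cost.

Restrict $x$ to that segment and $k$ to a ray, and change variables to $p=c^2$, $q=r^2$. We obtain a piecewise expansion of $h(Z^2(p-q))$ for $p\in U$ and $0\le q<p$, where $U\subset[a^2,1]$ is an interval of length at least $1/C$. The regions, still called $E_j$, are finite unions of rectangles. Their total perimeter $P$ is at most $C$ times the original cost, so it suffices to bound $P$.

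\paragraph{The term $\sqrt Z$.}
Let $J=[0,a^2/2]$, and divide $U$ into $K=\lceil6P/|J|\rceil$ equal open intervals. By averaging, one of them, $I$, has two properties:
\begin{itemize}
\item the boundary edges over $I$ that are parallel to the $q$ axis have total length at most $3P/K\le|J|/2$;
\item at most $3P/|U|$ regions have a projection on the $p$ axis that covers $I$.
\end{itemize}
Remove from $J$ the values of $q$ met by those edges. This leaves a set $J'$ with $|J'|\ge|J|/2$. On $I\times J'$, up to a null set, each $\mathbf 1_{E_j}$ depends on $q$ alone, and at most $CP$ of them are nonzero. The expansion thus has rank at most $CP$ there.

On $I\times J'$, the kernel $e^{2\pi\ii Z\sqrt{p-q}}$ has squared Hilbert--Schmidt norm $|I||J'|$. By H\"ormander's estimate on $[a^2,1]\times J$, its squared operator norm is at most $C/Z$. Therefore
\[
(1-\eps^2)|I||J'|\le CP/Z.
\]
This gives $P(P+1)\ge Z/C$. Since $Z\ge Z_0$, we conclude that $P\ge\sqrt Z/C$.

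\paragraph{The term $L^2$.}
The nodes of Section~\ref{sec:global} are unsuitable here, because a staircase can separate many of them and so have large rank. We replace them by points of a Cantor set. Its square has dimension below one, and such a set is missed by most translates of a curve.

Start with $[0,1]$ at level $0$. At each level, replace every interval by its two end subintervals of relative length $1/8$. Let $m=2^b$. For $0\le i<m$, let $\mathcal S_i$ consist of the left endpoints of the $m$ intervals of level $i+1+b$ inside $[\frac78\,8^{-i},8^{-i}]$. The union $\mathcal S$ of these sets has $m^2$ points.

Fix $s\in\mathcal S_i$, and consider $\ln\big((s+s')/|s-s'|\big)$ for the other $s'\in\mathcal S$. For $1\le l\le b$, there are $m2^{-l}$ points of $\mathcal S_i$ that first separate from $s$ at level $i+1+l$. Each contributes at most $Cl$. A point of $\mathcal S_{i'}$ with $i'\ne i$ contributes at most $C8^{-|i-i'|}$. Hence
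\begin{equation}\label{eq:capacity}
s^{-1/2}\prod_{s'\ne s}\Big(\frac{s+s'}{s-s'}\Big)^2\le e^{Cm}\qquad(s\in\mathcal S).
\end{equation}

We now place $\mathcal S\times\mathcal S$ at random next to the diagonal $p=q$. Choose a constant $\sigma\le1/2$ such that $\ell=\sigma/Z^2$ satisfies $2\ell\le\min(|U|/2,a^2)$. Let $t$ be uniform in the left half of $U$, and let $\rho$ be independent and uniform in $[1,2]$. Put
\[
\Psi(s,\tau)=(t+\rho\ell s,\ t-\rho\ell\tau).
\]

\begin{lemma}\label{lem:mask}
For every finite union of rectangles $E$, the matrix $\big(\mathbf 1_E(\Psi(s,\tau))\big)_{s,\tau\in\mathcal S}$ has expected rank at most $C|\partial E|$. The constant does not depend on $m$ or $Z$.
\end{lemma}

\begin{proof}
A \emph{cell} of level $j$ is a product of two Cantor intervals of level $j$. The \emph{corner cells} are $K_i=[0,8^{-i}]^2$. Give each cell $Q$ a base point $y_Q$: the upper right corner for a corner cell, and the lower left corner otherwise. Write $e_Q=\mathbf 1_E(\Psi(y_Q))$, and let $\widehat Q$ be the parent of $Q$.

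Each point of $\mathcal S\times\mathcal S$ is the base point of all sufficiently small cells containing it. On this set we therefore have the telescoping sum
\[
\mathbf 1_E\circ\Psi=e_{K_0}+\sum_{Q\ne K_0}(e_Q-e_{\widehat Q})\mathbf 1_Q.
\]
Every $\mathbf 1_Q$ has rank at most one, so it suffices to count nonzero coefficients. Projection on the $p$ axis gives $\Pr(e_{K_0}=1)\le C|\partial E|$.

Let $Q$ have level $j$, and let $K_i$ be the smallest corner cell that strictly contains it. There are at most $4^{j-i}$ such cells for given $i<j$. The segment from $y_Q$ to $y_{\widehat Q}$ has length at most $C8^{-j}$, and $8^{-i-1}\le s+\tau\le2\cdot8^{-i}$ along it. For fixed $(s,\tau)$, the map $(t,\rho)\mapsto\Psi(s,\tau)$ has Jacobian $\ell(s+\tau)$ in absolute value. So the image of each point of the segment has density at most $C8^i/\ell$, supported in the band
\[
B_i=\{(p,q):\ell8^{-i-1}\le p-q\le4\ell8^{-i}\}.
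\]
The map $\Psi$ is $2\ell$-Lipschitz. Integrating along the segment gives, for smooth $F$,
\[
\mathbb E\,\big|F(\Psi(y_Q))-F(\Psi(y_{\widehat Q}))\big|\le C8^{i-j}\int_{B_i}|\nabla F|.
\]
Apply this to mollifications of $\mathbf 1_E$ and pass to the limit. Since $B_i$ is closed,
\[
\Pr(e_Q\ne e_{\widehat Q})\le C8^{i-j}|\partial E\cap B_i|.
\]
The sum $\sum_{j>i}4^{j-i}8^{i-j}$ equals $1$, and the bands have bounded overlap. Summing over all cells proves the lemma.
\end{proof}

Multiplying a mask by $f_j(p)\psi_j(q)$ does not increase its rank. By Lemma~\ref{lem:mask}, there is a choice of $(t,\rho)$ for which the whole expansion has rank at most $CP$ on $\Psi(\mathcal S\times\mathcal S)$. There it approximates the matrix $\big(h(\rho\sigma(s+\tau))\big)$ entrywise to within $\eps$.

Let $m$ be the largest power of two below $L/C_1$, for a large constant $C_1$. By \eqref{eq:capacity}, the $m^2$ nodes $\rho\sigma s$ satisfy the hypothesis of Lemma~\ref{lem:corner}. Hence $CP\ge m^2-CL$, and $P\ge L^2/C$ for small $\eps$. This completes the proof of Theorem~\ref{thm:piece}.

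\section{Conclusions and Discussions}\label{sec:conc}

A single separated expansion on the propagating modes needs asymptotically $\gamma Z+L^2/\pi^2$ terms. Working component by component, as proposed in \cite{yf}, gains a square root in the step length. In the cost considered here it does not improve the order in the accuracy, even with overlapping regions of arbitrary shape.

These lower bounds also hold for expansions on a grid of spacing $1/N$ in $(x,r)$, provided that $N\ge C(Z/\eps)^2$. Indeed, their proofs use only points with $Z^2(c^2-r^2)\ge\eps^2$. The nearest grid point to such a point lies in $D$, and $H$ differs there by at most $\eps$. A grid expansion thus extends to a piecewise constant one with error $2\eps$ at all the points used.

Three matters are not settled. First, the bounds in Theorem~\ref{thm:piece} differ by a factor of up to $\sqrt L$ when $Z>L^3$. Second, Theorem~\ref{thm:global} only counts terms. It does not bound the work of finding the factors, and those produced by Lemma~\ref{lem:merge} may be badly conditioned. Third, methods that pass intermediate results between scales, such as the butterfly algorithm for Fourier integral operators \cite{cdy}, do not evaluate \eqref{eq:pw} term by term. Their running time is not limited by our bounds.

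\begin{thebibliography}{99}

\bibitem{bm} G.~Beylkin and L.~Monz\'on. Approximation by exponential sums revisited. \emph{Appl. Comput. Harmon. Anal.}, 28, 2010.

\bibitem{bg} J.~C. Bowman and Z.~Ghoggali. The partial fast Fourier transform. \emph{J. Sci. Comput.}, 76, 2018.

\bibitem{cdy} E.~Cand\`es, L.~Demanet, and L.~Ying. A fast butterfly algorithm for the computation of Fourier integral operators. \emph{Multiscale Model. Simul.}, 7, 2009. arXiv:0809.0719.

\bibitem{cl} J.-B. Chen and H.~Liu. Optimization approximation with separable variables for the one-way wave operator. \emph{Geophys. Res. Lett.}, 31, 2004.

\bibitem{hrw} M.~V. de~Hoop, J.~H. Le~Rousseau, and R.-S. Wu. Generalization of the phase-screen approximation for the scattering of acoustic waves. \emph{Wave Motion}, 31, 2000.

\bibitem{dv} P.~Dewilde and A.-J. van~der Veen. \emph{Time-Varying Systems and Computations}. Kluwer, 1998.

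\bibitem{gs} J.~Gazdag and P.~Sguazzero. Migration of seismic data by phase shift plus interpolation. \emph{Geophysics}, 49, 1984.

\bibitem{hor} L.~H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark. Mat.}, 11, 1973.

\bibitem{landau} H.~J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117, 1967.

\bibitem{newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.

\bibitem{ss} G.~Schmeisser and F.~Stenger. Sinc approximation with a Gaussian multiplier. \emph{Sampl. Theory Signal Image Process.}, 6, 2007.

\bibitem{stahl} H.~R. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. \emph{Acta Math.}, 190, 2003.

\bibitem{tnw} L.~N. Trefethen, Y.~Nakatsukasa, and J.~A.~C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. \emph{Numer. Math.}, 147, 2021.

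\bibitem{yf} L.~Ying and S.~Fomel. Fast computation of partial Fourier transforms. \emph{Multiscale Model. Simul.}, 8(1):110--124, 2009. arXiv:0802.1554.

\end{thebibliography}

\end{document}
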